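# ON SINGLE-VALUED EXTENSIONS OF MONOTONE OPERATORS IN REFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Throughout, $X$ is a reflexive real Banach space with dual $X^*$. For a multivalued mapping $A: X\to X^*$ we write $G(A)$, $D(A)$ and $R(A)$ for the graph, effective domain and range, all assumed nonempty. The mapping is *monotone* if

$$\langle x-y,\ x^*-y^*\rangle\ge 0\quad\text{for all }(x,x^*),\ (y,y^*)\in G(A),\tag{1.1}$$

and *strictly monotone* if the inequality is strict for $x\ne y$. It is *single-valued* if no $A(x)$ has more than one element. A single-valued mapping is *demicontinuous* if it is continuous from the strong topology to the weak one, and *hemicontinuous* if this holds along line segments. The word *continuous* alone refers to the strong topologies.

Browder [8] showed that a maximal monotone operator stays maximal when one adds to it a hemicontinuous monotone operator which is defined on all of $X$ and bounded on bounded sets. For the normality operator $N_K$ of a convex set $K$, Rockafellar did without any values of the second operator outside $K$.

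THEOREM (ROCKAFELLAR [19, Theorem 3]). *If $K\subset X$ is nonempty, closed and convex, and $A:K\to X^*$ is single-valued, monotone and hemicontinuous, then $N_K+A$ is maximal monotone.*

This would follow from Browder's theorem if $A$ could be extended to an operator of the kind Browder considered. When is that possible? More generally, which monotone operators can be made maximal without becoming multivalued?

Smoothness does not suffice. The mapping $A(s,t)=(st,-s^2/2)$ is monotone on $[-1,1]\times[0,1]$. It takes the value $(0,-1/2)$ at both points $(\pm1,0)$, so every maximal extension takes this value at the origin, in addition to the value $A(0,0)=0$. A three-point obstruction of the same kind was noted by Ryu, Taylor, Bergeling and Giselsson [20, Proposition 3].

Maximal extensions have been obtained with control of the range by Debrunner and Flor [14], and constructively by Crouzeix, Ocaña and Sosa [12] and by Bauschke and Wang [5], [6]. These results do not decide whether a single-valued one exists. For the linear problem in Hilbert space, see Crandall and Phillips [11]. The closest nonlinear results that we know are those of Azagra and Mudarra on $C^1$ convex functions with prescribed values and gradients, on subsets of $\mathbf R^n$ [2], [3] and on compact subsets of Hilbert space [4]. Their methods work with a potential, which a monotone operator need not have.

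We shall answer both questions for arbitrary monotone operators on separable reflexive spaces, and under boundedness assumptions on nonseparable ones. Call $(x,x^*,\varepsilon)$ a *mean* of $A$ if

$$x=\sum\lambda_ix_i,\qquad x^*=\sum\lambda_ix_i^*,\qquad \varepsilon=\sum\lambda_i\langle x_i-x,\ x_i^*-x^*\rangle\tag{1.2}$$

for finitely many $(x_i,x_i^*)\in G(A)$ and weights $\lambda_i\ge0$ with sum 1. The *hull* $\bar A$ is the operator whose graph consists of the pairs $(x,x^*)$ for which $(x,x^*,0)$ is a strong limit of means. It is the smallest representable extension of $A$ in the sense of Martínez-Legaz and Svaiter [17], and it is contained in every maximal monotone extension of $A$.

THEOREM 1. *Let $A:X\to X^*$ be monotone, and suppose that $X$ is separable or that $G(A)$ is bounded. Then $A$ has a maximal monotone extension $T$ with the following property. If two distinct points $(x,x^*)$ and $(y,y^*)$ of $G(T)$ give equality in* (1.1), *then either*

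(a) *both points belong to $G(\bar A)$, or*

(b) *$G(\bar A)$ contains a whole line parallel to $(x-y,\ x^*-y^*)$.*

In case (b), the graph of every maximal monotone extension of $A$ is invariant under translation along the line. Thus equality occurs for $T$ only in ways that no extension can avoid. The stretch locus of Guéritaud and Kassel [16] plays a comparable role for Lipschitz maps of hyperbolic space. Theorem 1 fails if both of its alternative hypotheses are dropped (§3).

COROLLARY. *Under the hypothesis of Theorem 1, $A$ has a single-valued maximal monotone extension if and only if $\bar A$ is single-valued. The same is true with "strictly monotone" in place of "single-valued."*

For an extension defined everywhere, a condition at infinity is also needed. Let $\kappa(x)$ be the infimum (possibly $+\infty$) of the numbers $C$ for which some $x^*$ satisfies

$$\|x^*\|\le C\quad\text{and}\quad\langle x-y,\ x^*-y^*\rangle\ge -C\quad\text{for all }(y,y^*)\in G(A).\tag{1.3}$$

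THEOREM 2. *Let $A:X\to X^*$ be monotone, and suppose that $X$ is separable or that $R(A)$ is bounded. Then $A$ extends to a single-valued hemicontinuous monotone operator on all of $X$ if and only if $\bar A$ is single-valued and $\kappa$ is finite everywhere. The extension can be taken bounded on bounded sets if and only if, in addition, $\kappa$ is bounded on bounded sets.*

This describes the restrictions of the operators in Browder's theorem. The next result is the analogue of Tietze's extension theorem.

THEOREM 3. *Let $A:X\to X^*$ be monotone, and suppose that $X$ is separable or that $R(A)$ is bounded. Then $A$ extends to a single-valued continuous monotone operator on all of $X$ if and only if $\kappa$ is finite everywhere and*

$$\text{for means }(x_m,x_m^*,\varepsilon_m)\text{ with }\varepsilon_m\to0,\text{ strong convergence of }x_m\text{ implies that of }x_m^*.\tag{1.4}$$

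*If $\kappa$ is bounded on bounded sets, the extension can be taken bounded on bounded sets.*

When $R(A)$ is bounded, the conditions on $\kappa$ hold automatically. For nonseparable $X$ and unbounded $R(A)$, we do not know whether Theorems 2 and 3 remain true.

In §4 we determine the bounded closed convex sets $K$ from which every bounded demicontinuous monotone operator extends to one of Browder's kind. We also determine the closed convex subsets of $\mathbf R^n$ from which every continuous monotone mapping extends to a continuous monotone mapping of $\mathbf R^n$.

**2. Preliminary results.** By Troyanski's theorem [21], we may suppose that the norms of $X$ and $X^*$ are both locally uniformly convex. Then weak convergence together with convergence of norms implies strong convergence, in either space. The duality mapping $J$ is single-valued and continuous, and

$$\langle u_m-u,\ Ju_m-Ju\rangle\to0\quad\text{implies}\quad u_m\to u\ \text{ and }\ Ju_m\to Ju.\tag{2.1}$$

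Let $Z=X\times X^*$. For $z=(x,x^*)$ and $w=(y,y^*)$ put

$$[z,w]=\langle x,y^*\rangle+\langle y,x^*\rangle,\qquad c(z)=\langle x,x^*\rangle,\qquad j(z)=\tfrac12\|z\|^2=\tfrac12\|x\|^2+\tfrac12\|x^*\|^2 .$$

The pairing $[\cdot,\cdot]$ identifies $Z$ with its dual, and conjugates and subdifferentials are taken with respect to it. We have $c(z-w)=c(z)-[z,w]+c(w)$ and $j^*=j\ge c$, with $j(z)=c(z)$ exactly when $z\in G(J)$.

For a lower semicontinuous proper convex function $f$ on $Z$, define

$$f^\sharp(z)=\inf_{d\in Z}\ \{\tfrac12f(z-d)+\tfrac12f^*(z+d)+j(d)\}.\tag{2.2}$$

This is the kernel average of $f$ and $f^*$. The following proposition is essentially due to Bauschke and Wang [5], [6].

PROPOSITION 1. *The infimum in* (2.2) *is attained, and $(f^\sharp)^*=f^\sharp\ge c$. The set where $f^\sharp=c$ is the graph of a maximal monotone operator $T_f$. A point $z$ lies in $G(T_f)$ if and only if*

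$$z+d\in\partial f(z-d)\quad\text{for some }d\in G(J).\tag{2.3}$$

**Proof.** The expression in (2.2) is convex, lower semicontinuous and coercive in $d$, so the infimum is attained. Writing $p=z-d$ and $s=z+d$, we have

$$(f^\sharp)^*(w)=\sup_{p,s}\ \{\tfrac12[p+s,w]-\tfrac12f(p)-\tfrac12f^*(s)-j((s-p)/2)\}.$$

The last term is continuous, so Fenchel's duality theorem turns the right side into

$$\min_d\ \{\tfrac12f^*(w+d)+\tfrac12f(w-d)+j(d)\}=f^\sharp(w).$$

Next, $\frac12f(z-d)+\frac12f^*(z+d)\ge\frac12[z-d,z+d]=c(z)-c(d)$, and $j(d)\ge c(d)$. This gives $f^\sharp\ge c$, and the case of equality is (2.3).

Finally, Burachik and Svaiter [10] proved that, in a reflexive space, a lower semicontinuous convex function which majorizes $c$, and whose conjugate does too, equals $c$ precisely on the graph of a maximal monotone operator.

Now fix a monotone operator $A$. If $z=\sum\lambda_iz_i$ and $\varepsilon$ are as in (1.2), then

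$$\sum\lambda_ic(z_i-w)=c(z-w)+\varepsilon\qquad\text{for all }w\in Z.\tag{2.4}$$

Averaging over $w=z_i$ shows that $\varepsilon\ge0$. Also, $c(z-w)\ge-\varepsilon$ whenever $w$ lies in the graph of a monotone extension of $A$; this is the transportation formula of [9]. Passing to the limit, we see that every maximal monotone extension of $A$ contains $\bar A$.

The hypotheses and conclusions of Theorems 1–3 are unaffected by a translation of $G(A)$. *In this section and the next we therefore assume that $0\in G(A)$.* Let

$$\varphi(z)=\sup_{w\in G(A)}\{[z,w]-c(w)\}=c(z)-\inf_{w\in G(A)}c(z-w)$$

be the Fitzpatrick function [15], and let $\psi=\varphi^*$. Thus $\psi$ is the closed convex hull of the function equal to $c$ on $G(A)$ and to $+\infty$ elsewhere.

By (2.4) with $w=0$, every $z\in\operatorname{dom}\psi$ is the limit of the pairs $(x_m,x_m^*)$ of a sequence of means with $\varepsilon_m\to\psi(z)-c(z)$. It follows that $\psi\ge c$, with equality exactly on $G(\bar A)$. Monotonicity gives

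$$0\le\varphi\le\psi,\qquad\varphi(0)=\psi(0)=0.$$

Observe that $\kappa(x)<\infty$ if and only if $(x,x^*)\in\operatorname{dom}\varphi$ for some $x^*$. If $R(A)$ lies in the ball of radius $R$, then the choice $x^*=0$ in (1.3) gives $\kappa(x)\le R\|x\|$.

If $\varphi\le f\le\psi$, then also $\varphi\le f^*\le\psi$. Taking $d=0$ in (2.2) gives $f^\sharp\le\psi$, and conjugation gives $f^\sharp\ge\varphi$. In particular, $T_f$ extends $A$. We shall apply this twice, first to $f=\psi$.

PROPOSITION 2. *The function $h=\psi^\sharp$ has the following properties.*

(a) *$h(w/2)\le\frac12\varphi(w)+j(w/2)$ for all $w$.*

(b) *If $\varphi(z)=h(z)=c(z)$, then $z\in G(\bar A)$.*

(c) *If $G(A)$ lies in the ball of radius $R$, then $h(z)\ge\frac14\|z\|^2-\frac12R^2$. If $R(A)$ lies in the ball of radius $R$, then $h(x,x^*)\ge\frac14\|x^*\|^2-\frac12R^2$.*

**Proof.** For (a), take $z=d=w/2$ in (2.2). For the rest, choose $d$ with

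$$h(z)=\tfrac12\psi(z-d)+\tfrac12\varphi(z+d)+j(d)\ \ge\ \varphi(z)+j(d).\tag{2.5}$$

In case (b) this forces $d=0$, and then $\psi(z)=c(z)$.

For (c) we may suppose that $h(z)$ is finite. Then $z-d$ lies in the closed convex hull of $G(A)$, and $h(z)\ge j(d)$. It remains to use $\frac12\max\{t-R,0\}^2\ge\frac14t^2-\frac12R^2$ for $t\ge0$.

We now insert between $\varphi$ and $h$ a function with additional convexity. Let $g$ be any finite continuous convex function on $Z$ with $g\le h$, and put

$$g_i=(1-2^{-i})h+2^{-i}g,\qquad f_i=\max\{\varphi,g_i\},\qquad f=\sum_{i=1}^\infty2^{-i}f_i.\tag{2.6}$$

Then $f$ is convex and lower semicontinuous, and

$$\varphi\le f\le h\le f^*\le\psi .\tag{2.7}$$

We call $T=T_f$ the *extension determined by $g$*. With each $z\in G(T)$ we associate a $d$ satisfying (2.3) and the points $p=z-d$, $s=z+d$; similarly $d_m,p_m,s_m$ go with $z_m$. For a convex function $k$ finite at $p$ and $p'$, write

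$$\delta_k(p,p')=\tfrac12k(p)+\tfrac12k(p')-k((p+p')/2).$$

PROPOSITION 3. *Let $z,z_m\in G(T)$ and $c(z_m-z)\to0$. Then $d_m\to d$ and $[p_m-p,\ s_m-s]\to0$. Moreover, either $z\in G(\bar A)$ and $d=0$, or $\delta_g(p,p_m)\to0$.*

**Proof.** We have

$$c(z_m-z)=c(d_m-d)+\tfrac12[p_m-p,\ s_m-s].$$

Both terms on the right are nonnegative, since $J$ and $\partial f$ are monotone. Hence both tend to 0, and $d_m\to d$ by (2.1). The subgradient inequalities at $p$ and $p_m$ give

$$\delta_f(p,p_m)\le\tfrac14[p_m-p,\ s_m-s]\to0.\tag{2.8}$$

Since $f$ is finite at $p$ and $p_m$, so are $\varphi$ and $h$.

Suppose first that $\varphi(p)=h(p)$. By (2.7), $f(p)=h(p)\ge c(p)$ and $f^*(s)\ge h(s)\ge c(s)$. Therefore

$$[p,s]=f(p)+f^*(s)\ge c(p)+c(s)=[p,s]+4c(d).$$

As $c(d)=j(d)$, we get $d=0$, and equality holds throughout. Thus $z=p$ and $\varphi(z)=h(z)=c(z)$, so $z\in G(\bar A)$ by Proposition 2(b).

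Suppose next that $\varphi(p)<h(p)$. Fix $i$ so large that $\gamma=g_i(p)-\varphi(p)$ is positive. Let $a_m=\frac12f_i(p)+\frac12f_i(p_m)$. At the midpoint of $p$ and $p_m$, the value of $\varphi$ is at most $a_m-\gamma/2$, and that of $g_i$ is at most $a_m-2^{-i}\delta_g(p,p_m)$. Hence

$$\delta_f(p,p_m)\ge2^{-i}\delta_{f_i}(p,p_m)\ge2^{-i}\min\{\gamma/2,\ 2^{-i}\delta_g(p,p_m)\}.$$

By (2.8), $\delta_g(p,p_m)\to0$.

It remains to choose $g$. As in renorming theory, we use weighted sums of convex functions. They are built from

$$\theta(t)=\log((1+e^t)/2),$$

which is increasing, strictly convex and 1-Lipschitz, and satisfies $\theta(0)=0$ and $\theta(t)\le\max\{t,0\}$.

PROPOSITION 4. *Suppose that $R(A)$ is bounded, or that $X$ is separable and $\kappa$ is finite everywhere. Then there is a finite continuous convex $g\le h$ with the following property. If $p=(x,x^*)$, the sequence $p_m=(x_m,x_m^*)$ is bounded, $x_m\to x$ and $\delta_g(p,p_m)\to0$, then $x_m^*\to x^*$ strongly.*

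**Proof.** If $R(A)$ is bounded, take $g(x,x^*)=\frac14\|x^*\|^2-\frac12R^2$ from Proposition 2(c). The property is then the local uniform convexity of $X^*$.

In the other case, $\operatorname{dom}h$ projects onto $X$ by Proposition 2(a). The sets $\{w\mid\|w\|\le N,\ h(w)\le N\}$ are convex and weakly compact. By Baire's theorem, one of them, say $W$, has a projection on $X$ containing an open ball $U$.

Let $Y$ be a countable dense subset of $U$. For $y\in Y$ and rational $r\ge0$, put

$$\sigma_{y,r}(z)=\max\{[z,w]\mid w=(u,u^*)\in W,\ \|u-y\|\le r\}.$$

These functions are convex and $N$-Lipschitz, and $\sigma_{y,r}-N\le h^*=h$. Enumerate them as $\sigma_1,\sigma_2,\dots$, and let

$$g=\sum_i2^{-i}\theta(\sigma_i-N).$$

Then $g$ is convex and Lipschitz, and $g\le h$ because $h\ge0$.

Let $p$ and $p_m$ be as in the statement. Since $\theta$ is increasing and strictly convex, $\delta_g(p,p_m)\to0$ implies $\sigma_i(p_m)\to\sigma_i(p)$ for each $i$. Since $x_m\to x$, the same holds with $(x,x_m^*)$ in place of $p_m$. Put $v_m=x_m^*-x^*$ and

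$$\mu(u)=\langle u,x^*\rangle+\max\{\langle x,u^*\rangle\mid(u,u^*)\in W\},\qquad u\in U.$$

This function is concave and bounded, hence continuous. We have shown that

$$\sup_{\|u-y\|\le r}\{\mu(u)+\langle u,v_m\rangle\}\ \to\ \sup_{\|u-y\|\le r}\mu(u)\tag{2.9}$$

whenever $y\in Y$, $r$ is rational, and the ball in question lies in $U$. The case $r=0$ shows that $v_m\to0$ weakly.

Because $X^*$ is separable, $\mu$ has a Fréchet derivative $a^*$ at some point of $U$ (Asplund [1]). Given $\eta>0$, we can therefore find $y\in Y$ and a rational $r>0$ such that the ball $\|u-y\|\le r$ lies in $U$, and on it $\mu$ differs by at most $\eta r$ from an affine function with slope $a^*$. Then (2.9) gives

$$\limsup_m\ \bigl|\,\|a^*+v_m\|-\|a^*\|\,\bigr|\le2\eta.$$

Thus $\|a^*+v_m\|\to\|a^*\|$. Together with weak convergence, this yields $v_m\to0$ strongly.

**3. Proofs of the main results.**

**Proof of Theorem 1.** Suppose first that $X$ is separable, and let $w_1,w_2,\dots$ be dense in $\operatorname{dom}\varphi$. By Proposition 2(a) and $h^*=h$, the functions

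$$\ell_i(z)=[z,w_i/2]-h(w_i/2)$$

are finite affine minorants of $h$. Choose $\alpha_i>0$ with $\sum\alpha_i\le1$ and $\sum\alpha_i(\|w_i\|+h(w_i/2))<\infty$. Then $g=\sum\alpha_i\theta(\ell_i)$ is a Lipschitz convex minorant of $h$. Let $T$ be the extension determined by $g$.

Let $z,z'\in G(T)$ be distinct, put $v=z'-z$, and suppose that $c(v)=0$. Apply Proposition 3 to the constant sequence $z'$, and again with $z$ and $z'$ interchanged. We find that $d=d'$, so that $p'-p=v$, and that either (a) holds or $\delta_g(p,p')=0$.

In the latter case, strict convexity of $\theta$ gives $[v,w_i]=0$ for all $i$. Hence $v$ annihilates $\operatorname{dom}\varphi$, and for every real $t$,

$$\psi(tv)=\sup_w\{t[v,w]-\varphi(w)\}=\psi(0)=0=c(tv).$$

The line through the origin in the direction $v$ thus lies in $G(\bar A)$, which is (b).

If instead $G(A)$ is bounded, take $g(z)=\frac14\|z\|^2-\frac12R^2$ from Proposition 2(c). This function is strictly convex, so $\delta_g(p,p')=0$ is impossible and (a) holds.

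The invariance asserted in §1 is seen as follows. If a maximal monotone graph contains the line $\mathbf Rv$, then $c(v)=0$, and each of its points $w$ satisfies $c(w-tv)\ge0$ for all $t$. Hence $[w,v]=0$. It follows that $c(w+tv-w')=c(w-w')\ge0$ for any two of its points, and maximality gives the invariance.

**Proof of the Corollary.** Necessity holds because every maximal extension contains $\bar A$. Conversely, under either (a) or (b), $G(\bar A)$ contains two points whose difference is $(x-y,x^*-y^*)$. So if $T$ fails to be single-valued, or fails to be strictly monotone, then $\bar A$ fails in the same way.

REMARK. Let $X=X^*=\ell^2(\Gamma)$ with $\Gamma$ uncountable, and let $A$ be the zero operator on the cone $\{x\le0\}$. Then $\bar A=A$, and $G(A)$ contains no line. It is not maximal, since $x\mapsto\max\{x,0\}$ extends it.

Let $T$ be any maximal monotone extension. Monotonicity relative to $A$ shows that all values of $T$ are nonnegative. Take $(x,x^*)\in G(T)\setminus G(A)$ and an index $\gamma$ with $x^*_\gamma=0$. For $(y,y^*)\in G(T)$,

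$$\langle x-e_\gamma-y,\ x^*-y^*\rangle=\langle x-y,\ x^*-y^*\rangle+y^*_\gamma\ge0,$$

so $(x-e_\gamma,x^*)\in G(T)$. This point and $(x,x^*)$ give equality in (1.1), but satisfy neither (a) nor (b).

**Proof of Theorem 2.** A hemicontinuous monotone operator $B$ defined on all of $X$ is maximal [7, Theorem 1.2]. If it extends $A$, it therefore extends $\bar A$, and $\kappa(x)\le\|B(x)\|$. This proves the necessity of all the conditions.

For sufficiency, let $T=T_f$ be the extension determined by the function $g$ of Proposition 4. Suppose that $z=(x,x^*)$ and $z'=(x,y^*)$ lie in $G(T)$. By Proposition 3, $p'-p=z'-z$, and either both points lie in $G(\bar A)$ or $\delta_g(p,p')=0$. The hypothesis on $\bar A$ in the first case, and Proposition 4 in the second, give $x^*=y^*$. Thus $T$ is single-valued.

We next show that $D(T)=X$. Let $w\in\operatorname{dom}\varphi$. Taking $d=-w/4$ in (2.2), and using (2.7) and Proposition 2(a), we get

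$$f^\sharp(w/4)\le\tfrac12h(w/2)+\tfrac12\psi(0)+j(w/4)\le\varphi(w)+j(w).$$

Since $f^\sharp$ is its own conjugate, every $z\in G(T)$ satisfies

$$\tfrac14[z,w]\le c(z)+\varphi(w)+j(w).$$

For each $y\in X$ there is a point $w=(4y,y^*)$ in $\operatorname{dom}\varphi$. Hence there is a constant $C(y)$ such that

$$\langle y-x,\ x^*\rangle\le C(y)(1+\|x\|)\qquad\text{for all }(x,x^*)\in G(T).\tag{3.1}$$

If $\kappa$ is bounded on bounded sets, then $C(y)$ can be chosen bounded on bounded sets.

Fix $a\in X$. A maximal monotone operator plus a positive multiple of $J$ is surjective [19, Proposition 1]. Applying this to a translate of $T$, we obtain $(x_m,x_m^*)\in G(T)$ with $x_m^*=-mJ(x_m-a)$. With $y=a$, (3.1) reads

$$m\|x_m-a\|^2\le C(a)(1+\|x_m\|),$$

so $x_m\to a$. With $y=a+u$, it gives $\langle u,x_m^*\rangle\le C(a+u)(1+\|x_m\|)$ for every $u\in X$. By the uniform boundedness principle, $x_m^*$ is bounded. Any weak cluster point belongs to $T(a)$ by maximality. Hence $D(T)=X$.

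A monotone operator defined everywhere is locally bounded [18]. Being also maximal and single-valued, $T$ is demicontinuous. Finally, if $C$ is bounded on bounded sets, then (3.1) with $y=x+u$, $\|u\|\le1$, shows that $T$ is too.

**Proof of Theorem 3.** Let $B$ be a continuous monotone extension of $A$ to $X$. Then $\kappa$ is finite. Let $(x_m,x_m^*,\varepsilon_m)$ be means with $x_m\to x$ and $\varepsilon_m\to0$. Apply (2.4) with $w=(y,B(y))$, where $y=x_m+ru$ and $\|u\|\le1$. This gives

$$\|x_m^*-B(x)\|\le\varepsilon_m/r+\sup_{\|y-x_m\|\le r}\|B(y)-B(x)\|.\tag{3.2}$$

Letting $m\to\infty$ and then $r\to0$, we obtain (1.4).

Conversely, suppose that $\kappa$ is finite and (1.4) holds. By interlacing two sequences of means, we see that

$$(x,x^*)\in G(\bar A),\quad x_m\to x,\quad\varepsilon_m\to0\qquad\text{imply}\qquad x_m^*\to x^*\tag{3.3}$$

for any means $(x_m,x_m^*,\varepsilon_m)$. In particular, $\bar A$ is single-valued. Let $T$ be the operator from the proof of Theorem 2. Only its continuity remains to be shown.

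Let $x_m\to x$, and put $z_m=(x_m,T(x_m))$ and $z=(x,T(x))$. By local boundedness, $z_m$ is bounded and $c(z_m-z)\to0$. Proposition 3 gives $d_m\to d$. Thus $p_m$ is bounded, and its first component converges to that of $p$. If $\delta_g(p,p_m)\to0$, Proposition 4 gives $p_m\to p$, and so $z_m\to z$.

Otherwise $z\in G(\bar A)$ and $p=s=z$. Since $\psi(z)=c(z)$ and $\varphi=\psi^*$, the affine function $\ell(w)=[w,z]-c(z)$ satisfies $\ell\le\varphi$. By (2.7),

$$h(s_m)\le f^*(s_m)=[p_m,s_m]-f(p_m)\le[p_m,s_m]-\ell(p_m).$$

Hence, by Proposition 3,

$$h(s_m)-\ell(s_m)\le[p_m-z,\ s_m-z]\to0.$$

As in (2.5), choose $e_m$ so that the left side equals

$$\tfrac12(\psi-\ell)(s_m-e_m)+\tfrac12(\varphi-\ell)(s_m+e_m)+j(e_m).$$

All three terms are nonnegative, so all tend to 0. Put $q_m=s_m-e_m$. Then $q_m-z_m=d_m-e_m\to0$, so $c(q_m-z)\to0$, and

$$\psi(q_m)-c(q_m)=(\psi-\ell)(q_m)-c(q_m-z)\to0.$$

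There are therefore means $(y_m,y_m^*,\varepsilon_m)$ with $(y_m,y_m^*)-q_m\to0$ and $\varepsilon_m\to0$. Since $y_m\to x$, (3.3) gives $y_m^*\to T(x)$. Hence $z_m\to z$.

**4. Applications.** We return to the convex sets in Rockafellar's theorem. A point $x\in K$ is a *support point* if $N_K(x)\ne\{0\}$. It is a *denting point* if, for every $r>0$, it lies outside the closed convex hull $K_r$ of $\{y\in K\mid\|y-x\|\ge r\}$. Denting points are extreme points. Rotundity plays a related part in the extension of quasiconvex functions [13].

THEOREM 4. *Let $K$ be a nonempty bounded closed convex subset of the reflexive space $X$. The following are equivalent.*

(a) *Every support point of $K$ is a denting point.*

(b) *Every demicontinuous monotone operator $K\to X^*$ with bounded range extends to a hemicontinuous monotone operator on $X$ which is bounded on bounded sets.*

*If $K$ has nonempty interior, these are also equivalent to:*

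(c) *Every continuous monotone operator $K\to X^*$ with bounded range extends to a continuous monotone operator on $X$.*

**Proof.** Assume (a), and let $A$ be as in (b). Let $(x_m,x_m^*,\varepsilon_m)$ be means with $x_m\to x$, where $x$ is a denting point. Fix $r>0$, and let $t_m$ be the total weight that the $m$th mean gives to points at distance at least $r$ from $x$.

We claim that $t_m\to0$. Otherwise write $x_m=t_mu_m+(1-t_m)v_m$ with $u_m\in K_r$ and $v_m\in K$. Weak limits along a subsequence give $x=tu+(1-t)v$ with $t>0$, $u\in K_r$ and $v\in K$. Since $x$ is extreme, $u=x$, which is impossible.

As $R(A)$ is bounded and $r$ is arbitrary, it follows that $x_m^*\to A(x)$ weakly. The convergence is strong if $A$ is continuous.

Now let $(x,x^*)\in G(\bar A)$. The operator $N_K+A$ is a maximal extension of $A$ by Rockafellar's theorem, so $x^*-A(x)\in N_K(x)$. If $x$ is not a support point, then $x^*=A(x)$. If it is a support point, then it is denting, and the preceding argument gives the same conclusion. Theorem 2 now yields (b).

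Suppose that $K$ has nonempty interior and $A$ is continuous. Every boundary point is then a support point, so (1.4) has been verified when the limit of $x_m$ is on the boundary. At an interior point it follows from (3.2), with $B=A$ and $r$ small. Theorem 3 yields (c).

Conversely, suppose that the origin is a support point which is not denting. Choose $a^*\ne0$ such that $\ell(y)=\langle y,a^*\rangle$ is nonnegative on $K$. Let $k(y)=\frac12\|y\|^2$ and

$$A(y)=\ell(y)J(y)-k(y)a^*.\tag{4.1}$$

This operator is continuous and bounded on $K$. It is monotone, because $\langle y-y',A(y)-A(y')\rangle$ equals

$$\ell(y)\{k(y')-k(y)-\langle y'-y,Jy\rangle\}+\ell(y')\{k(y)-k(y')-\langle y-y',Jy'\rangle\}.$$

For some $r>0$ there are convex combinations $x_m=\sum\lambda_iy_i\to0$ of points of $K$ with $\|y_i\|\ge r$. Since $\sum\lambda_i\ell(y_i)=\ell(x_m)\to0$, the corresponding means satisfy

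$$x_m^*+\Bigl(\sum\lambda_ik(y_i)\Bigr)a^*\to0,\qquad\varepsilon_m=\sum\lambda_i\ell(y_i)k(y_i)-\langle x_m,x_m^*\rangle\to0.$$

Thus $\bar A(0)$ contains both $0$ and $-\beta a^*$ for some $\beta\ge r^2/2$. Both (b) and (c) fail.

For unbounded sets the condition on $\kappa$ comes into play. The next theorem says that flat pieces of the boundary and asymptotes are the only obstructions in $\mathbf R^n$.

THEOREM 5. *Let $K\subset\mathbf R^n$ be nonempty, closed and convex. In order that every continuous monotone mapping $K\to\mathbf R^n$ extend to a continuous monotone mapping on $\mathbf R^n$, it is necessary and sufficient that every nonzero linear function bounded below on $K$ attain its minimum over $K$ at exactly one point.*

**Proof.** If a nonzero linear function has two minimizers, translate their midpoint to the origin. The mapping (4.1) is monotone on $K$, and the mean of the two minimizers shows that its hull is multivalued.

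Suppose instead that $\langle\cdot,a\rangle$ has a finite infimum $\alpha$ on $K$ which is not attained. Put $\ell=\langle\cdot,a\rangle-\alpha$, and take $y_m\in K$ with $\ell(y_m)$ strictly decreasing to 0. Choose a continuous nondecreasing function $\beta$ on $(0,\infty)$ with

$$\beta(\ell(y_m))\le-m(1+\|y_m\|).$$

Then $A(y)=\beta(\ell(y))a$ is continuous and monotone on $K$. If $\ell(x)=-1$, then $\langle y_m-x,\ A(y_m)-x^*\rangle\to-\infty$ for every $x^*$. Hence $\kappa(x)=\infty$. This proves necessity.

For sufficiency we may suppose that $K$ is neither a point nor $\mathbf R^n$. The hypothesis then implies that $K$ has interior points, and that the midpoint of any two distinct points of $K$ is interior. Let $A:K\to\mathbf R^n$ be continuous and monotone. Since demicontinuity is continuity in $\mathbf R^n$, it is enough to verify the two conditions of Theorem 2.

*The hull is single-valued.* At interior points, this follows from the maximality of $N_K+A$. Consider a boundary point, and normalize so that it is the origin and $A(0)=0$. There is a linear function $\ell=\langle\cdot,a\rangle$ which is positive on $K\setminus\{0\}$. Fix $r>0$. By compactness and convexity, there is an $\eta>0$ with

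$$\ell(y)\ge\eta\|y\|\qquad\text{for }y\in K,\ \|y\|\ge r.\tag{4.2}$$

For such $y$, the points $y'=ry/(2\|y\|)$ lie in a compact subset of $\operatorname{int}K$. So there are $\rho>0$ and $M$ such that $y'+\rho u\in K$ and $\|A(y'+\rho u)\|\le M$ whenever $\|u\|\le1$. Monotonicity between $y$ and $y'+\rho u$, together with $\langle y,A(y)\rangle\ge0$, gives

$$\rho\|A(y)\|\le\langle y,A(y)\rangle+M(\|y\|+\rho).$$

Let $\omega(r)$ be the maximum of $\|A(y)\|$ for $y\in K$, $\|y\|\le r$. By (4.2), there is a constant $C_r$ with

$$\|A(y)\|\le\omega(r)+C_r\{\langle y,A(y)\rangle+\ell(y)\}\qquad\text{for all }y\in K.$$

Every mean therefore satisfies

$$\|x^*\|\le\omega(r)+C_r\{\varepsilon+\langle x,x^*\rangle+\ell(x)\}.$$

Hence each element of $\bar A(0)$ has norm at most $\omega(r)$, and letting $r\to0$ gives $\bar A(0)=\{0\}$.

*The function $\kappa$ is finite.* Keep the same normalization, and fix $x$. We claim that, for some $R$, each $y\in K$ with $\|y\|>R$ is joined to $x$ by a segment containing a point $y'\in K$ with $\|y'\|\le R$.

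If not, there are $y_m\in K$ for which this fails with $R=m$. We may suppose that $v_m=(y_m-x)/\|y_m-x\|$ converges to some $v$, which is a direction of recession of $K$. The line $x+\mathbf Rv$ must meet $\operatorname{int}K$. Otherwise separation would give a nonzero linear function, bounded below on $K$ and vanishing at $v$, and such a function cannot have a unique minimizer. Thus $x+tv\in\operatorname{int}K$ for some $t>0$. Then $x+tv_m\in K$ for large $m$, a contradiction.

For $y$ and $y'$ as in the claim, monotonicity gives

$$\langle y-x,A(y)\rangle\ge\langle y-x,A(y')\rangle\ge-\omega(R)\|y-x\|.$$

By (4.2), $\langle y-x,a\rangle\ge\frac12\eta\|y-x\|$ for all sufficiently distant $y\in K$. Take $x^*=-(2\omega(R)/\eta)a$. Then $\langle y-x,\ A(y)-x^*\rangle$ is nonnegative outside a compact subset of $K$, and so it is bounded below on $K$. Thus $\kappa(x)<\infty$.

For example, every continuous monotone mapping on a disc, or on the region above a parabola, has a continuous monotone extension to the plane, however fast it grows. This is false for a square, and also for the strictly convex region $\{(s,t)\mid s>0,\ st\ge1\}$.

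## References

1. E. Asplund, *Fréchet differentiability of convex functions*, Acta Math. **121** (1968), 31–47.
2. D. Azagra and C. Mudarra, *Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$*, Proc. London Math. Soc. (3) **114** (2017), 133–158.
3. ———, *Global geometry and $C^1$ convex extensions of 1-jets*, Anal. PDE **12** (2019), 1065–1099.
4. ———, *Convex $C^1$ extensions of 1-jets from compact subsets of Hilbert spaces*, C. R. Math. Acad. Sci. Paris **358** (2020), 551–556.
5. H. H. Bauschke and X. Wang, *The kernel average for two convex functions and its application to the extension and representation of monotone operators*, Trans. Amer. Math. Soc. **361** (2009), 5947–5965.
6. ———, *Firmly nonexpansive and Kirszbraun–Valentine extensions: a constructive approach via monotone operator theory*, arXiv:0807.1257.
7. F. E. Browder, *Multi-valued monotone nonlinear mappings and duality mappings in Banach spaces*, Trans. Amer. Math. Soc. **118** (1965), 338–351.
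8. ———, *Nonlinear maximal monotone operators in Banach space*, Math. Ann. **175** (1968), 89–113.
9. R. S. Burachik and B. F. Svaiter, *$\varepsilon$-enlargements of maximal monotone operators in Banach spaces*, Set-Valued Anal. **7** (1999), 117–132.
10. ———, *Maximal monotonicity, conjugation and the duality product*, Proc. Amer. Math. Soc. **131** (2003), 2379–2383.
11. M. G. Crandall and R. S. Phillips, *On the extension problem for dissipative operators*, J. Functional Analysis **2** (1968), 147–176.
12. J.-P. Crouzeix, E. Ocaña Anaya and W. Sosa, *A construction of a maximal monotone extension of a monotone map*, ESAIM Proc. **20** (2007), 93–104.
13. C. A. De Bernardi and L. Veselý, *On extension of uniformly continuous quasiconvex functions*, Proc. Amer. Math. Soc. **151** (2023), 1705–1716.
14. H. Debrunner and P. Flor, *Ein Erweiterungssatz für monotone Mengen*, Arch. Math. **15** (1964), 445–447.
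15. S. Fitzpatrick, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ. **20** (1988), 59–65.
16. F. Guéritaud and F. Kassel, *Maximally stretched laminations on geometrically finite hyperbolic manifolds*, Geom. Topol. **21** (2017), 693–840.
17. J.-E. Martínez-Legaz and B. F. Svaiter, *Monotone operators representable by l.s.c. convex functions*, Set-Valued Anal. **13** (2005), 21–46.
18. R. T. Rockafellar, *Local boundedness of nonlinear, monotone operators*, Michigan Math. J. **16** (1969), 397–407.
19. ———, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. **149** (1970), 75–88.
20. E. K. Ryu, A. B. Taylor, C. Bergeling and P. Giselsson, *Operator splitting performance estimation: tight contraction factors and optimal parameter selection*, SIAM J. Optim. **30** (2020), 2251–2271.
21. S. L. Troyanski, *On locally uniformly convex and differentiable norms in certain non-separable Banach spaces*, Studia Math. **37** (1971), 173–180.
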